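# The Exact Price of Improving on Sample Means in Ordinal Optimization of Heavy-tailed Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the best of several regularly varying systems is selected by comparing sample means, the probability of false selection is asymptotic to an explicit quantity $p_n$ that decays polynomially in the budget $n$ (Blanchet, Liu and Zwart 2008). We determine how far another rule can improve on $p_n$ with the same replications, if it must stay reliable wherever the sample means are. Fix $0<\delta\le 1/e$ and $\beta\in[\delta,1/2]$. Require an error probability of at most $\beta+o(1)$ on every finite-mean instance on which the sample means err with probability at most $\delta$. Write $\beta=P(Z\le k)+\theta P(Z=k+1)$, where $Z$ is Poisson with mean $\log(1/\delta)$ and $0\le\theta<1$. The smallest attainable probability of false selection is then asymptotic to $(1-\theta)p_n^{k+1}/(k+1)!$, and a rule that knows nothing about the distributions attains it. For proportional allocations we also find logarithmic asymptotics when $\delta$ vanishes subexponentially, and we show that a sequential procedure with faster than polynomial decay keeps no guarantee of this kind.

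## 1 INTRODUCTION

Consider $d\ge2$ systems that can be simulated independently. System $i$ produces i.i.d. scores $X_{i,1},X_{i,2},\dots$ with unknown mean $\mu_i$, and it receives $n_i$ of the $n$ available replications. The aim is to find a system with the smallest mean. The customary choice is the system $J$ with the smallest sample mean.

For light-tailed scores, the probability of false selection (PFS) of $J$ decays exponentially (Glynn and Juneja 2004). For regularly varying scores, Broadie, Han and Zeevi (2007) studied the logarithm of the PFS. Blanchet, Liu and Zwart (2008) found its exact asymptote $p_n$, which is essentially the probability that one score is large enough to reverse the comparison.

Other rules do much better on such instances. For each $q\in(0,1)$, Kagrecha, Nair and Jagannathan (2022) give procedures with a PFS of order at most $\exp(-\gamma n^{1-q})$, assuming only a finite moment of order greater than one. They also show, for two systems, that a consistent procedure cannot have an exponential rate when the best system is regularly varying. Van Parys and Zwart (2025) obtain subexponential rates for one-sided estimation of a nonnegative heavy-tailed mean. These results might suggest that $p_n$ merely reflects a poor choice of rule.

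However, an enormous score may be the only evidence that a system is bad. Suppose that system 2 always scores 1, while system 1 scores $2n_1$ with probability $3/n_1$ and 0 otherwise. System 2 is better, and $J$ finds it with probability close to $1-e^{-3}\approx0.95$. A rule that discards the largest score finds it with probability close to $1-4e^{-3}\approx0.80$.

We show that losses of this kind are unavoidable, and we compute them exactly. Suppose that a rule must err with probability at most $\beta+o(1)$ wherever $J$ errs with probability at most $\delta$. Write
$$\beta=P(Z\le k)+\theta P(Z=k+1),\qquad Z\sim\text{Poisson}(\log(1/\delta)),\quad 0\le\theta<1 .$$
Theorem 6 shows that its PFS on every regularly varying instance is at least
$$(1+o(1))\,(1-\theta)\,\frac{p_n^{k+1}}{(k+1)!}.$$
It also gives a rule attaining this bound when $\delta\le1/e$ and $\beta\le1/2$. Thus a 95% guarantee must fall to 80% before the PFS can be of order $p_n^2$, and to 58% before it can be of order $p_n^3$. A rule that is never worse than $J$ by more than a constant factor cannot improve even the constant in $p_n$.

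For proportional allocations, Theorem 10 covers the faster rates. If $\delta=e^{-s}$ with $s\to\infty$ and $s=o(n)$, and $\beta\le 1/2$ is a positive constant, then the optimal $\log PFS$ is asymptotic to $-(\alpha-1)s\log(n/s)$. Here $\alpha$ is the smallest relevant tail index. Sequential sampling does not remove the trade-off. Any procedure whose PFS decays faster than every power of $n$ on one regularly varying instance is wrong with probability tending to one on a sequence of instances where $J$ is right with probability tending to one.

Several ingredients have precedents. Inflating a tail to obtain an impossibility result goes back to Bahadur and Savage (1956). It is used for selection by Glynn and Juneja (2015) and by Kagrecha, Nair and Jagannathan (2022). Devroye et al. (2016) and Dang et al. (2023) use nearly indistinguishable distributions to bound the error of mean estimators. Jurečková (1981) compares the tails of the sample mean and of robust location estimators at a fixed sample size. Powers of $p_n$ can also be obtained by voting over batches, as in the median of means (Nemirovski and Yudin 1983). These works do not identify the trade-off above. The main difficulty is to construct a rule for which no instance is worse than the simple Poisson example.

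Section 2 sets up the comparison with sample means. Section 3 contains the auxiliary results and our rule. The sharp analysis is in Section 4, faster rates are treated in Section 5, and Section 6 gives a numerical example.

## 2 ORDINAL OPTIMIZATION BASED ON SAMPLE MEANS

An *instance* is a $d$-tuple $H$ of score distributions with finite means. We fix deterministic allocations with $\sum_i n_i=n$ and $n_*=\min_i n_i\to\infty$, and call them *proportional* if $\liminf n_*/n>0$. Let $\bar X_i$ be the average of the first $n_i$ scores of system $i$. Let $J=\arg\min_i\bar X_i$, with ties broken by index.

A *rule* $\phi$ is a measurable function of these $n$ scores and of an independent uniform variable $U$ on $(0,1)$, with values in $\{1,\dots,d\}$. A *sequential procedure* may instead choose its at most $n$ replications adaptively. It is therefore a function of $U$ and the first $n$ scores of every system. In both cases we put
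$$PFS(\phi,H)=P_H\big(\mu_\phi>\min_i\mu_i\big).$$
If several systems share the smallest mean, any of them is a correct selection.

Let $\sigma_1=1$ and $\sigma_i=-1$ for $i\ge2$. An instance $F$ is *regular* if $\mu_1<\mu_2\le\dots\le\mu_d$ and each function
$$G_i(t)=P_F(\sigma_iX_{i,1}>t)$$
is regularly varying with index $-\alpha_i<-1$. In particular, $G_i(t)=t^{-\alpha_i+o(1)}$. Nothing beyond integrability is assumed of the opposite tails. Put $\Delta_1=\mu_2-\mu_1$ and $\Delta_i=\mu_i-\mu_1$ for $i\ge2$, and define
$$\rho_n(x)=\sum_{i=1}^d n_iG_i\big(n_i(\Delta_i+x)\big),\qquad p_n=\rho_n(0).$$
Regular variation gives $p_n\to0$ and
$$\lim_{x\to0}\ \limsup_{n\to\infty}\left|\frac{\rho_n(x)}{p_n}-1\right|=0. \tag{1}$$

Theorem 1 of Blanchet, Liu and Zwart (2008) says that $PFS(J,F)\sim p_n$. (The exponents on some of the gaps are missing from their displayed statement, but appear in their proof.) This will be the case $k=\theta=0$ of Theorem 6.

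We measure what a rule gives up by
$$\Gamma(\phi,\delta)=\sup\{PFS(\phi,H):\ PFS(J,H)\le\delta\}.$$
The supremum is taken over all instances at the given budget, so the worst instance may depend on $n$. No common moment bound is imposed. The following observation is the argument of Bahadur and Savage (1956).

**Lemma 1** *Let $\phi$ be a rule or a sequential procedure. If $P_H(J=1)<\delta$, then $P_H(\phi=1)\le\Gamma(\phi,\delta)$.*

**Proof.** Mix each $H_i$ with a point mass of weight $\eta$, placed so that system 1 has mean 1 and every other system has mean 0. In the new instance, a selection is false exactly when it equals 1. The law of the first $n$ scores of all systems changes by at most $dn\eta$ in total variation. For small $\eta$ the new instance therefore enters the supremum. Let $\eta\searrow0$. ■

## 3 BASIC RESULTS FOR RULES THAT COUNT LARGE SCORES

We begin with two facts about counts.

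**Lemma 2** *Let $N$ be a sum of independent Bernoulli variables, with $EN=\Lambda$. Then $P(N\ge j)\le\Lambda^j/j!$. If all success probabilities are at most $q<1$ and $jq\le\Lambda$, then*
$$P(N=j)\ge e^{-\Lambda/(1-q)}\,\frac{(\Lambda-jq)^j}{j!}.$$

**Proof.** Let $e_j$ be the $j$-th elementary symmetric polynomial in the success probabilities. Then $P(N\ge j)\le e_j\le\Lambda^j/j!$. Also $P(N=j)\ge e_jP(N=0)$, and $P(N=0)\ge e^{-\Lambda/(1-q)}$. Choosing $j$ distinct indices one at a time gives $j!\,e_j\ge(\Lambda-jq)^j$. ■

**Lemma 3** *Let $A$ and $B$ be independent Poisson variables, and put $K=A+(B-1)^+$ and $z=P(K=0)$. Then $K$ stochastically dominates a Poisson variable with mean $\log(1/z)$.*

**Proof.** Let $v=EB$ and $c(t)=t-\log(1+t)$, so that $\log(1/z)=EA+c(v)$. It suffices to show that $(B-1)^+$ dominates a Poisson variable with mean $c(v)$.

Let $T$ be the second point of a unit-rate Poisson process. Since $P(T>t)=e^{-c(t)}$, the variable $c(T)$ is standard exponential. Let $\Pi$ be an independent unit-rate Poisson process, and consider
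$$1\{T\le v\}\big(1+\Pi(v-T)\big)\qquad\text{and}\qquad 1\{T\le v\}\big(1+\Pi(c(v)-c(T))\big).$$
The first variable has the law of $(B-1)^+$, and the second is Poisson with mean $c(v)$. The first is at least the second because $0\le c'\le1$. ■

We now define the rule. Its parameters are an integer $k\ge0$, a number $\theta\in[0,1)$ and thresholds $\tau_i>0$. Put $h=k+2$ and assume $h<n_*$.

A score of system $i$ is *ordinary* if its absolute value is at most $\tau_i$. For a candidate system $b$, let $\sigma_b^b=1$ and $\sigma_i^b=-1$ for $i\ne b$. A score $x$ of system $i$ is *adverse to $b$* if $\sigma_i^bx>\tau_i$.

1. If some system $i$ has fewer than $\lceil n_i/2\rceil$ ordinary scores, return $J$. Otherwise, average the first $\lceil n_i/2\rceil$ ordinary scores of each system. Let $b$ be the system with the smallest average, breaking ties by index.

2. If more than $h$ scores are adverse to $b$, return $J$. Otherwise, let $S_i$ be the sum of the first $n_i-h$ scores of system $i$ that are not adverse to $b$, and put
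$$M_i=\frac{S_i+\sigma_i^bh\tau_i}{n_i},\qquad \hat\Delta_j=M_j-M_b\ \ (j\ne b),\qquad \hat\Delta_b=\min_{j\neq b}\hat\Delta_j .$$
If $\hat\Delta_b\le0$, return $J$.

3. Call an adverse score $x$ of system $i$ *major* if $|x|\ge n_i\hat\Delta_i$, and *minor* otherwise. Let $A$ and $B$ be the numbers of major and minor scores, and put $K=A+(B-1)^+$. Return $b$ if $1\le K\le k$, or if $K=k+1$ and $U\le\theta$. Otherwise return $J$.

The first minor score is not counted, because it cannot change the verdict on its own. This discount is what produces the sharp constant on regular instances. Lemma 3 will show that it costs nothing in the worst case.

To analyze the rule on an instance $H$, we may assume that ordinary scores have positive probability in every system, since otherwise the rule is $J$. Extend the scores of each system to an infinite sequence. Use these sequences to define the candidate $\hat b$ of Step 1 and, for every $b$, the quantities $M_i$ and $\hat\Delta_i$ of Step 2. They agree with the values that the rule computes, whenever it computes them.

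Let $\mathcal G_b$ be generated by the $d$ subsequences of scores that are not adverse to $b$. An i.i.d. sequence can be generated by first drawing the positions and values of its adverse scores, and then filling the other positions in order from an independent i.i.d. sequence. Hence $\mathcal G_b$ is independent of the positions and values of the scores adverse to $b$.

Ordinary scores are never adverse. Therefore $\hat b$, and the gaps $\hat\Delta_i$ for candidate $b$, are $\mathcal G_b$-measurable. The events
$$E_b=\{\hat b=b,\ \hat\Delta_b>0\}\in\mathcal G_b$$
are disjoint. Let $A_b$, $B_b$, $K_b$ and $N_b=A_b+B_b$ be the counts for candidate $b$ among the $n$ sampled scores. Define
$$z_b=P(K_b=0\mid\mathcal G_b),\qquad w_b=P(1\le K_b\le k\mid\mathcal G_b)+\theta P(K_b=k+1\mid\mathcal G_b).$$

**Lemma 4** *On $E_b\cap\{K_b=0\}$ we have $J=b$. If $W$ is the set of systems whose mean under $H$ is not minimal, then the rule $\phi$ above satisfies*
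$$\sum_{b\in W}E[z_b;E_b]\le PFS(J,H), \tag{2}$$
$$PFS(\phi,H)\le PFS(J,H)+\sum_{b\in W}E[w_b;E_b]. \tag{3}$$

**Proof.** If $K_b=0$, there is at most one adverse score, and it is minor. At most $h$ non-adverse scores of system $i$ are left out of $S_i$, and each satisfies $\sigma_i^bx\le\tau_i$. Thus
$$\sigma_i^b\bar X_i\le\sigma_i^bM_i+\frac1{n_i}\sum_{x\text{ adverse in system }i}|x| .$$
Add these inequalities for $i=b$ and for $i=j\ne b$. The adverse score, if there is one in these two systems, contributes less than $\hat\Delta_j$. Hence $\bar X_j>\bar X_b$ on $E_b$. This proves the first claim, and (2) follows by conditioning on $\mathcal G_b$. For (3), note that $\phi\ne J$ only if Step 3 returns the candidate. ■

**Lemma 5** *Let $F$ be regular. Suppose that $\tau_i\to\infty$ and $h\tau_i/n_i\to0$ for every $i$, where $k$ may depend on $n$. Put $\Lambda_n=\sum_in_iG_i(\tau_i)$. For each $\varepsilon\in(0,\Delta_1)$ there is $c>0$ such that, for large $n$,*
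$$PFS(\phi,F)\le(1-\theta)\frac{\rho_n(-\varepsilon)^{k+1}}{(k+1)!}+\frac{\Lambda_n^{k+2}}{(k+2)!}+6\sum_{i=1}^de^{-cn_i/\tau_i}. \tag{4}$$

**Proof.** Let $\mathcal E$ be the event that Step 1 produces the candidate 1 and that $\hat\Delta_i>\Delta_i-\varepsilon$ for all $i$.

Consider i.i.d. variables with $|Y|\le\tau$ and $E|Y|\le C$. Their variance is at most $C\tau$. By Bernstein's inequality, an average of $m$ of them deviates from its mean by a fixed amount with probability at most $2e^{-c'm/\tau}$, where $c'$ does not depend on $m$ or $\tau$. We apply this to three sequences for each system:

- the indicators of ordinary scores, whose mean tends to 1;
- the ordinary scores, whose mean tends to $\mu_i$;
- the variables $\max(\sigma_ix,-\tau_i)$, for $x$ not adverse to 1, whose mean tends to $\sigma_i\mu_i$.

The first two applications control Step 1. Since $h\tau_i/n_i\to0$, the third gives $\sigma_iM_i<\sigma_i\mu_i+\varepsilon/2$. Hence $P_F(\mathcal E^c)$ is at most the last term of (4).

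On $\mathcal E$, the inequality $K_1\le k+1$ implies $N_1\le h$, so that Step 3 is reached. By Lemma 4, an error therefore requires either $K_1\ge k+2$, or $K_1=k+1$ and $U>\theta$. If $N_1\le k+1$, only the second case is possible, and it forces $A_1=k+1$. On $\mathcal E$ every major score satisfies $\sigma_ix>n_i(\Delta_i-\varepsilon)$. Apply Lemma 2 to the number of such scores and to $N_1$. ■

## 4 ANALYSIS OF THE PROBABILITY OF FALSE SELECTION

For a Poisson variable $Z$ with mean $\lambda$, define
$$Q_{k,\theta}(\lambda)=P(Z\le k)+\theta P(Z=k+1).$$
When $\lambda=\log(1/\delta)$, every $\beta\in[\delta,1)$ equals $Q_{k,\theta}(\lambda)$ for exactly one integer $k\ge0$ and one $\theta\in[0,1)$. Let $\phi_n^{k,\theta}$ be the rule of Section 3 with $\tau_i=n_i/(\log n_i)^2$. It depends neither on $\delta$ nor on the instance.

**Theorem 6** *Fix $k\ge0$, $\theta\in[0,1)$ and $\delta\in(0,1)$. Put $\lambda=\log(1/\delta)$ and $\beta=Q_{k,\theta}(\lambda)$.*

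*(i) If rules $\phi_n$ satisfy $\limsup\Gamma(\phi_n,\delta)\le\beta$, then for every regular $F$,*
$$\liminf_{n\to\infty}\frac{PFS(\phi_n,F)}{p_n^{k+1}}\ge\frac{1-\theta}{(k+1)!}. \tag{5}$$

*(ii) For every regular $F$,*
$$PFS(\phi_n^{k,\theta},F)\sim(1-\theta)\frac{p_n^{k+1}}{(k+1)!}. \tag{6}$$
*Moreover, $\limsup\Gamma(\phi_n^{k,\theta},\delta)\le\beta$ whenever $\lambda\ge(k+2)/2$. This condition holds if $\delta\le1/e$ and $\beta\le1/2$.*

**Proof.** *The lower bound.* Fix $\varepsilon>0$, and define
$$T_i=\{x:\sigma_ix>n_i(\Delta_i+\varepsilon)\},\qquad \pi_i=F_i(T_i),\qquad \rho=\sum_i n_i\pi_i=\rho_n(\varepsilon).$$
Then $\rho$ has the same order as $p_n$. Let $N$ be the total number of scores that fall in the set $T_i$ of their system, and put $a_{n,j}=P_F(\phi_n=1\mid N=j)$. Since $\pi_i\le\rho/n_*$, Lemma 2 gives, for each fixed $j$,
$$PFS(\phi_n,F)\ge(1-a_{n,j})P_F(N=j),\qquad P_F(N=j)\sim\frac{\rho^j}{j!}. \tag{7}$$

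We may assume that the limit inferior in (5) is finite. Pass to a subsequence along which it is attained and along which $a_{n,k+1}$ has a limit $\theta'$. By (7), $a_{n,j}\to1$ for $j\le k$. We shall prove that $\theta'\le\theta$.

Fix $\lambda'>\lambda$ and let $t=\lambda'/\rho$, which tends to infinity. Define an instance $H$ by multiplying the mass of $F_i$ on $T_i$ by $t$ and normalizing. Equivalently,
$$H_i=(1-\gamma_i)F_i+\gamma_iF_i(\cdot\mid T_i),\qquad \gamma_i=\frac{(t-1)\pi_i}{1+(t-1)\pi_i}.$$
The likelihood ratio of the sample is a constant times $t^N$. Hence its conditional law given $N$ is the same under $H$ as under $F$.

We can generate the $H$-sample from an $F$-sample by replacing each score of system $i$, independently with probability $\gamma_i$, by a draw from $F_i(\cdot\mid T_i)$. Here $\gamma_i\le\lambda'/n_i$ and $\sum_in_i\gamma_i\to\lambda'$. So the number of replacements converges in law to a Poisson variable $Z'$ with mean $\lambda'$. So does $N$, which differs from that number with probability at most $\rho$.

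The scores removed from system $i$ have expected absolute sum at most $\lambda'E_F|X_{i,1}|$. Thus, with probability tending to one, the sum of the retained scores divided by $n_i$ is within $\varepsilon/2$ of $\mu_i$ for every $i$. On this event, a replacement in system 1 gives $\bar X_1>\mu_2+\varepsilon/2>\bar X_2$. A replacement in system $j\ge2$ gives $\bar X_j<\mu_1-\varepsilon/2<\bar X_1$. Consequently, for large $n$,
$$P_H(J=1)\le e^{-\lambda'}+o(1)<\delta .$$
Lemma 1 now yields
$$\Gamma(\phi_n,\delta)\ge P_H(\phi_n=1)\ge\sum_{j=0}^{k+1}a_{n,j}P_H(N=j)\longrightarrow P(Z'\le k)+\theta'P(Z'=k+1).$$
The limit is at most $\beta$. Letting $\lambda'\searrow\lambda$ gives $\theta'\le\theta$. Use (7) with $j=k+1$, and then (1) as $\varepsilon\searrow0$, to obtain (5).

*The guarantee.* Define $g(z)=Q_{k,\theta}(\log(1/z))-z$ on $(0,1]$, and $g(0)=0$. This function is continuous and nonnegative on $[0,1]$. With $\ell=\log(1/z)$,
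$$g'(z)=(1-\theta)\frac{\ell^k}{k!}+\theta\frac{\ell^{k+1}}{(k+1)!}-1 ,$$
so $g$ is concave. We claim that there are numbers $\eta_n\to0$, independent of the instance $H$, such that
$$w_b\le g(z_b)+\eta_n. \tag{8}$$

Let $q_i$ be the probability that a score of system $i$ is adverse to $b$, and put $\Lambda=\sum_in_iq_i$. If $\Lambda>n_*^{1/3}$, Chebyshev's inequality shows that $w_b\le P(N_b\le k+2)$ tends to zero uniformly, and (8) follows.

Suppose that $\Lambda\le n_*^{1/3}$. Given $\mathcal G_b$, the pair $(A_b,B_b)$ is a sum of independent vectors with values in $\{(0,0),(1,0),(0,1)\}$. Couple each summand with its compound Poisson counterpart, as in Le Cam (1960). This shows that the conditional law of the pair is within total variation distance
$$\sum_in_iq_i^2\le\Lambda^2/n_*\le n_*^{-1/3}$$
of the law of two independent Poisson variables. For such variables, with $z=P(K=0)$, Lemma 3 gives
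$$P(1\le K\le k)+\theta P(K=k+1)=(1-\theta)P(K\le k)+\theta P(K\le k+1)-z\le g(z).$$
Uniform continuity of $g$ completes the proof of (8).

Now assume $\lambda\ge(k+2)/2$. Since $m!\le((m+1)/2)^m$, we have $g'(\delta)\ge0$. By concavity,
$$g(z)\le\big(g(\delta)-\delta g'(\delta)\big)+g'(\delta)z,$$
and the term in parentheses is at least $g(0)=0$. Let $PFS(J,H)\le\delta$. Using (2) and the disjointness of the $E_b$,
$$\sum_{b\in W}E[g(z_b);E_b]\le\big(g(\delta)-\delta g'(\delta)\big)+g'(\delta)\delta=g(\delta).$$
By (3) and (8), $PFS(\phi_n^{k,\theta},H)\le\delta+g(\delta)+\eta_n=\beta+\eta_n$, as required.

Next suppose that $\delta\le1/e$ and $\beta\le1/2$. For $k=0$ the condition on $\lambda$ is immediate. For $k=1$ it follows from $(5/2)e^{-3/2}>1/2$. For $k\ge2$, a Poisson variable with mean $k$ is at most $k$ with probability greater than $1/2$ (Teicher 1955). Hence $\lambda>k\ge(k+2)/2$.

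*The asymptote.* We use Lemma 5. Both $n_iG_i(\tau_i)$ and $n_iG_i(n_i\Delta_i)$ equal $n_i^{1-\alpha_i+o(1)}$. Therefore $\Lambda_n\le p_n^{1-o(1)}$, and the second term of (4) is $o(p_n^{k+1})$. The third term is also $o(p_n^{k+1})$, because $\exp(-c(\log n_i)^2)$ is smaller than every power of $1/n_i$. Together with (1), this proves the upper bound in (6). The lower bound follows from (i), applied with any $\delta$ small enough that the guarantee holds. ■

The optimal PFS depends on the allocation only through $p_n$. Allocations that minimize $p_n$, which are the subject of Blanchet, Liu and Zwart (2008), thus remain optimal along the whole trade-off. Their asymptote itself has the following optimality property.

**Corollary 7** *Suppose that rules $\phi_n$ satisfy $PFS(\phi_n,H)\le C\cdot PFS(J,H)$ for a constant $C\geq 1$, all instances $H$ and all large $n$. Then $PFS(\phi_n,F)\ge(1-o(1))p_n$ for every regular $F$.*

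**Proof.** For $\lambda>C-1$ and $\theta=(C-1)/\lambda$, we have $Q_{0,\theta}(\lambda)=Ce^{-\lambda}$. Apply Theorem 6(i) and let $\lambda\to\infty$. ■

The additive comparison can be solved at every level. Define
$$R(\phi)=\sup_H\big(PFS(\phi,H)-PFS(J,H)\big),\qquad r_{k,\theta}=\max_{\lambda>0}\big(Q_{k,\theta}(\lambda)-e^{-\lambda}\big).$$

**Corollary 8** *If rules $\phi_n$ satisfy $\limsup R(\phi_n)\le r_{k,\theta}$, then (5) holds for every regular $F$. The rules $\phi_n^{k,\theta}$ satisfy this constraint and attain the bound. In particular, under the constraint $\limsup R(\phi_n)\le r$ with $0\le r<1/e$, the optimal PFS is asymptotic to $(1-er)p_n$. At $r=1/e$ it is asymptotic to $p_n^2/2$.*

**Proof.** We have $\Gamma(\phi,e^{-\lambda})\le e^{-\lambda}+R(\phi)$. Apply Theorem 6(i) at a maximizing $\lambda$. Conversely, (3) and (8) give $R(\phi_n^{k,\theta})\le\max g+\eta_n=r_{k,\theta}+\eta_n$. Finally, $r_{0,\theta}=\theta/e$ and $r_{1,0}=1/e$. ■

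**Remark 9** The exponent in (5) does not rely on the contamination, or on the ties, introduced in Lemma 1. Let $\delta\le1/e$.

If $d=2$, the instance $H$ in the proof already has system 2 as its unique best system for large $n$. Indeed, the replacements shift the difference of the means by at least $\lambda'\Delta_1-o(1)$, and $\lambda'>1$. So (5) holds even if the supremum defining $\Gamma$ is restricted to reweightings of the tails of $F$.

If $d\ge3$ and $\mu_2<\mu_3$, take $\varepsilon<\mu_3-\mu_2$ and reweight only the system $i$ that contributes most to $p_n$. Then system $\max(i,2)$ is the unique best under $H$, and $J$ selects it with probability at least $1-e^{-\lambda'}-o(1)$. The same proof gives (5), with $p_n/d$ in place of $p_n$, when $\Gamma$ is restricted to instances with a unique best system.

## 5 FASTER THAN POLYNOMIAL DECAY

We now let $\delta$ tend to zero. Throughout this section the allocation is proportional, and $s=s_n$ satisfies $s\to\infty$ and $s=o(n)$. We write $u=n/s$ and $\alpha=\min_i\alpha_i$. The function $I(y)=1-y+y\log y$ decreases from 1 to 0 on $(0,1]$.

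**Theorem 10** *Let $0<\beta_n\le1/2$ satisfy $s^{-1}\log(1/\beta_n)\to r\in[0,1)$, and let $y\in(0,1]$ solve $I(y)=r$. If rules $\phi_n$ satisfy $\Gamma(\phi_n,e^{-s})\le\beta_n$ for large $n$, then for every regular $F$,*
$$\log PFS(\phi_n,F)\ge-(1+o(1))(\alpha-1)\,y\,s\log(n/s). \tag{9}$$
*There are rules, not depending on $F$, that satisfy the constraint and give equality in (9) for every regular $F$.*

**Proof.** *The lower bound.* For later use, we let $\phi_n$ see the first $m_l$ scores of each system $l$, where $n_l\le m_l\le n$. The benchmark $J$ is unchanged.

Choose $i$ with $\alpha_i=\alpha$. Fix $\varepsilon>0$, and put $\gamma=(1+\varepsilon)s/n_i$ and $v=u\log u$. Let $F_l^0$ be $F_l$ conditioned on $[-u,u]$. Define $H_l=F_l^0$ for $l\ne i$, and
$$H_i=(1-\gamma)F_i^0+\gamma F_i(\cdot\mid\sigma_ix>v).$$
Call the draws from the second component *planted*.

Let $j=\max(i,2)$ and $t=\eta s$, where the constant $\eta>0$ is small enough that $\eta n/n_*\le1$. We use
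$$P_H(J=1)\le E_H\exp\big(t(\bar X_j-\bar X_1)\big).$$
An unplanted score $x$ of system $l$ has $t|x|/n_l\le1$. Since $e^a\le1+2a$ on $[0,1]$, its expected factor is at most $1+2tE_F|X_{l,1}|/n_l$. A planted score contributes a factor of at most $e^{-tv/n_i}\le u^{-\eta}$. Hence
$$P_H(J=1)\le\exp\Big(2\eta s\,E_F\big(|X_{1,1}|+|X_{j,1}|\big)-(1+\varepsilon)s(1-u^{-\eta})\Big).$$
For small $\eta$ and large $n$ this is less than $e^{-s}$. By Lemma 1, $P_H(\phi_n=1)\le\beta_n$.

Let $N$ be the number of planted scores seen by $\phi_n$. It is binomial with parameters $m_i$ and $\gamma$. For any integer $k\geq 0$,
$$P_H(\phi_n\ne1,\ N\le k)\ge P_H(N\le k)-\beta_n .$$
Consider the likelihood ratio of $H$ to $F$. By Markov's inequality, each unplanted score contributes at most $1/F_l([-u,u])=e^{O(1/u)}$. Each planted score contributes $\gamma/G_i(v)=u^{\alpha-1+o(1)}$. There are at most $dn$ scores, so
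$$PFS(\phi_n,F)\ge\big(P_H(N\le k)-\beta_n\big)\,e^{-O(s)}\,u^{-(\alpha-1+o(1))k}. \tag{10}$$

Now take $m_l=n_l$, so that $E_HN=(1+\varepsilon)s$. If $r=0$, choose $k=\lceil(1+2\varepsilon)s\rceil$. Chebyshev's inequality gives $P_H(N\le k)\to1$, and (9) follows from (10) as $\varepsilon\searrow0$.

If $r>0$, fix $y'\in(y,1)$ and take $\varepsilon$ so small that $(1+\varepsilon)I(y')<r$. Choose $k=\lceil y'(1+\varepsilon)s\rceil$. Lemma 2 and Stirling's formula give
$$P_H(N=k)\ge\exp\big(-(1+\varepsilon)I(y')s-o(s)\big)\ge2\beta_n$$
for large $n$. Since $\beta_n=e^{-O(s)}$, we obtain (9) from (10) by letting $\varepsilon\searrow0$ and then $y'\searrow y$.

*The guarantee.* Use the rule of Section 3 with $\theta=0$, $\tau_i=u/(\log u)^2$ and $k=\lfloor y's\rfloor$, where $0<y'<y$. Let $H$ satisfy $PFS(J,H)\le e^{-s}$, and put $\Lambda=E_HN_b$. Because $N_b$ is independent of $\mathcal G_b$, we have $z_b\ge P(N_b=0)$. Also, by Markov's inequality applied to $(y')^{N_b}$,
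$$w_b\le P(N_b\le k+1)\le(y')^{-k-1}e^{-(1-y')\Lambda}.$$
If $\Lambda\ge s$, the right side is at most $e^{-I(y')s+o(s)}$. If $\Lambda<s$, every score is adverse with probability at most $s/n_*\to0$, and Lemma 2 gives $z_b\ge e^{-\Lambda-o(s)}$. In this case
$$w_b\le(y')^{-k-1}e^{y's+o(s)}z_b=e^{s-I(y')s+o(s)}z_b .$$
All the error terms are uniform in $H$. By (2) and (3),
$$\Gamma(\phi_n,e^{-s})\le e^{-s}+2e^{-I(y')s+o(s)} .$$
This is at most $\beta_n$ for large $n$, because $r<1$ and $r<I(y')$. The threshold on $n$ does not involve any instance. We may therefore let $y'$ increase slowly to $y$ with $n$, so that $k\sim ys$ while the constraint continues to hold.

*The asymptote.* Lemma 5 applies, since $h\tau_i/n_i=O((\log u)^{-2})$. For large $n$,
$$\rho_n(-\varepsilon)\le\Lambda_n=s\,u^{1-\alpha+o(1)} .$$
The first two terms of (4) are thus each at most
$$\Big(\frac{e\Lambda_n}{k+1}\Big)^{k+1}=\exp\big(-(1+o(1))(\alpha-1)ys\log u\big).$$
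The third term is $O(\exp(-c's(\log u)^2))$ for some $c'>0$, which is negligible in comparison. ■

The lower bound extends, up to a constant in the exponent, to adaptive sampling.

**Corollary 11** *Let the benchmark allocation be proportional, and let $\phi_n$ be sequential procedures. If*
$$\frac{-\log PFS(\phi_n,F)}{s\log(n/s)}\to\infty$$
*for one regular $F$, then $\Gamma(\phi_n,e^{-s})\to1$. In particular, if $PFS(\phi_n,F)$ decays faster than every power of $n$, then $\Gamma(\phi_n,\delta_n)\to1$ for some sequence $\delta_n\to0$.*

**Proof.** Suppose that $\Gamma(\phi_n,e^{-s})\le\beta<1$ along a subsequence. The derivation of (10) applies there with $m_l=n$ and $\beta_n=\beta$. Take $k=\lceil2E_HN\rceil=O(s)$, so that $P_H(N\le k)\to1$. Then $-\log PFS(\phi_n,F)=O(s\log u)$ along the subsequence, which is a contradiction. For the last statement, let $s\to\infty$ sufficiently slowly. ■

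For example, consider any procedure with a PFS of order $\exp(-\gamma n^{1-q})$ on a regular instance, such as those of Kagrecha, Nair and Jagannathan (2022). For any $s\to\infty$ with $s=o(n^{1-q}/\log n)$, it errs with probability tending to one on instances where the sample means err with probability at most $e^{-s}$. We have not determined the sharp constants for sequential procedures.

## 6 NUMERICAL EXAMPLE

We evaluate Theorem 6 on the example simulated by Blanchet, Liu and Zwart (2008).

**Example 12** *Let $T_3$ have Student's distribution with three degrees of freedom. The scores of system 1 are distributed as $T_3$, and those of system 2 as $1+2T_3$. Since $P(T_3>t)\sim(2\sqrt3/\pi)t^{-3}$, the allocation that asymptotically minimizes $p_n$ divides the budget in the ratio $1:2$. It gives*
$$p_n\sim\frac{54\sqrt3}{\pi n^2}\approx29.8\,n^{-2}.$$
*Table 1 lists the first four orders of decay and the guarantee that each of them permits.*

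| $k$ | Optimal PFS | $\beta$ for $\delta=0.05$ | $\beta$ for $\delta=0.01$ | $\beta$ for $\delta=0.001$ |
|---|---|---|---|---|
| 0 | $29.8\,n^{-2}$ | 0.050 | 0.010 | 0.0010 |
| 1 | $443\,n^{-4}$ | 0.200 | 0.056 | 0.0079 |
| 2 | $4.40\times10^{3}\,n^{-6}$ | 0.424 | 0.162 | 0.0318 |
| 3 | $3.27\times10^{4}\,n^{-8}$ | 0.648 | 0.325 | 0.0867 |

Table 1: Limiting values from Theorem 6 with $\theta=0$, computed from the formulas and not by simulation. Each $\beta$ is the smallest limiting worst-case error compatible with a PFS of order $n^{-2(k+1)}$, over the instances on which the sample means err with probability at most $\delta$. All entries satisfy $\log(1/\delta)\ge(k+2)/2$.
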